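# Finding Pairs of Variables with High Mutual Information in Arbitrary Data in Near-Linear Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening $N$ variables for pairs with high mutual information takes quadratically many comparisons by brute force. Existing subquadratic methods rely on unrelated variables being independent, or nearly so. In this paper, we consider arbitrary data over an alphabet of arbitrary size $k$, and measure dependence by the information distance $d(X,Y)=H(X)+H(Y)-2I(X;Y)$. For every $\varepsilon>0$ and $r\ge 1/k$, we construct a decision tree in time $N^{1+\varepsilon}$ that answers queries in time $N^{\varepsilon}$, up to factors polynomial in the number of samples. If some variable is within distance $r$ of the query, the tree returns one within distance $cr$, where $c=O(\varepsilon^{-1}\log\log k)$. Embeddings into $\ell_1$ or $\ell_2$ cannot give a factor better than $\Omega(\log k)$. Our tree yields algorithms for listing all strongly dependent pairs and for approximating Chow–Liu trees. Finally, we show that under the Orthogonal Vectors hypothesis no factor $c<2$ is achievable in truly subquadratic time for all alphabets.

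## 1 Introduction

Mutual information is a standard tool for clustering variables, comparing partitions and fitting graphical models [Chow and Liu, 1968, Kraskov et al., 2005, Meilă, 2007]. It detects any kind of dependence and ignores how the values of a variable are named. The same generality makes it difficult to index, since two strongly dependent variables need not agree in a single sample.

Ferdosi et al. [2020] posed the search for pairs with high mutual information as an analogue of nearest neighbor search. Their decision trees find the pairs with $I(X;Y)\ge(1-\delta)\log k$ in time $\tilde O(N^{1+\delta})$. This complexity is an expectation in a model where unrelated variables are generated independently. It does not cover data with common factors, batch effects or clusters.

In this paper, we give a near neighbor algorithm for mutual information with no assumption on the data (Theorem 1). As one consequence, take variables with uniform letter frequencies, and allow the background pairs to share up to half of their entropy in an arbitrary pattern. Then the pairs above are found with exponent $1+O(\delta\log\log k)$ (Theorem 2 and Remark 3). Some loss is necessary: under the Orthogonal Vectors hypothesis, no exponent below 2 holds for all alphabets when $\delta>1/2$ (Theorem 4).

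The main idea is to hash a variable with a noisy channel that minimizes its information distance to the variable plus a Kullback–Leibler penalty. The distance is not convex in the channel, but the penalized objective is strongly convex. Dependent variables therefore receive similar channels.

## 2 Related Work

Ferdosi et al. [2020] is the closest work on mutual information. Dubiner [2010] studied bucketing for a known joint distribution, also with an independent background. Valiant [2015] and Karppa et al. [2018] use fast matrix multiplication to find even weakly correlated pairs, provided that almost all other correlations are much smaller. Chen et al. [2019] hash divergences between probability vectors, which is a different problem from dependence between jointly sampled variables.

For arbitrary data, the standard tools are locality-sensitive hashing [Indyk and Motwani, 1998] and its data-dependent versions [Andoni and Razenshteyn, 2015]. The latter extend to other metrics through spectral gaps or embeddings of small average distortion [Andoni et al., 2018, Kush et al., 2021]. Lemma 1 shows that the information distance obstructs these approaches at a factor $\Omega(\log k)$. We know of no earlier method for this distance with near-linear preprocessing, query time $N^\varepsilon$ and a sublogarithmic factor. Doubly logarithmic factors are known for $\ell_\infty$ [Indyk, 2001] and for product metrics [Andoni et al., 2009]. Those results motivated ours, but they need the metric to be given as a sum or maximum of simpler ones.

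Several of our ingredients are borrowed. The first level of our hash is a soft form of MinHash [Broder, 1997]. The objective is related to the information bottleneck [Tishby et al., 1999], and averaging the resulting channels resembles a Blahut–Arimoto step. Stability of strongly convex minimization is a standard argument [Bousquet and Elisseeff, 2002]. Our buckets are locality-sensitive filters [Becker et al., 2016], analyzed by the change of measure used in sequential testing. Lemma 1 uses a spectral comparison in the style of O'Donnell et al. [2014]. The hardness proof uses the protocol of Rubinstein [2018]. Its gadget was suggested by Applebaum and Arkis [2018], who showed that an arbitrary predicate can control a constant fraction of the information in long messages.

## 3 Definitions

Logarithms are in base two, and $[S]=\{1,\dots,S\}$.

**Definition 1 (Data Points)** *Let $\mathcal A$ be an alphabet of size $k\ge2$, and let $S\ge2$. A data point is a string $X\in\mathcal A^S$. We identify it with the random variable $X_s$, where $s$ is uniform in $[S]$. All entropies of data points are thus empirical.*

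**Definition 2 (Information Distance)** *For jointly distributed $X$ and $Y$, define*
$$d(X,Y)=H(X\mid Y)+H(Y\mid X)=H(X)+H(Y)-2I(X;Y).$$

This distance is also called the variation of information, and it satisfies the triangle inequality [Meilă, 2007].

**Definition 3 (Channels)** *A channel $\nu$ assigns to each $s\in[S]$ a distribution $\nu(\cdot\mid s)$ on $[S]$. Its output is denoted by $Z$. For two channels, let*
$$D(\nu\|\nu')=\frac1S\sum_{s}D\big(\nu(\cdot\mid s)\,\|\,\nu'(\cdot\mid s)\big),$$
*where $D$ on the right is the Kullback–Leibler divergence. Let $\mathcal C$ be the convex set of channels whose entries are all at least $S^{-6}$.*

For a string $X$ over any alphabet, $U_X\in\mathcal C$ denotes the following channel. With probability $1-S^{-5}$ it outputs a uniform element of $\{z:X_z=X_s\}$. Otherwise it outputs a uniform element of $[S]$.

**Definition 4 (Distance to a Channel)** *For a data point $X$ and a channel $\nu$ with output $Z$, define*
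$$\Delta(X,\nu)=H(X\mid Z)+I(s;Z\mid X)=d(X,Z)-H(Z\mid s).\tag{1}$$

The second expression and the triangle inequality give
$$|\Delta(X,\nu)-\Delta(Y,\nu)|\le d(X,Y).\tag{2}$$

## 4 Problem Statement and Model

In the $(r,c)$-search problem, we preprocess an arbitrary list $\mathcal X$ of $N\ge2$ data points. Given a query $Y\in\mathcal A^S$ within distance $r$ of some point of $\mathcal X$, we must return a point of $\mathcal X$ within distance $cr$ of $Y$. The query is fixed independently of the random choices of the algorithm. Arithmetic operations and logarithms have unit cost.

Renaming the letters of each string in order of first appearance preserves distances, so we assume $k\le S$. After this renaming, strings at distance zero are equal. A nonzero distance is at least $1/S$, because one of the strings then splits a letter class of the other, and the smallest part contributes at least $1/S$. The case $r<1/S$ is therefore a dictionary lookup, and we assume $r\ge1/S$. Define
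$$J=\left\lceil\log\log\frac{4k}{\min(r,1)}\right\rceil,\qquad w=2^J-1.\tag{3}$$
Then $J\ge2$ and $2^J=O(\log S)$. Moreover, $J=O(\log\log 4k)$ when $r\ge1/k$.

The following lemma explains why the usual methods do not suffice.

**Lemma 1** *There is a constant $r_0$ such that the following holds for infinitely many $k$ and all $S$. There are random strings $X,Y,Y',Y''$, each uniform on $\mathcal A^S$, with $Y''$ independent of $X$, such that:*

1. *$d(X,Y)\le r_0$ always.*
2. *$d(X,Y')$ and $d(X,Y'')$ are at least $\frac12\log k$, except with probability exponentially small in $S$ for fixed $k$.*
3. *Every map $f$ into a Hilbert space satisfies*
$$\mathbb E\|f(X)-f(Y)\|^2\ \ge\ \mathbb E\|f(X)-f(Y')\|^2\ \ge\ \tfrac12\,\mathbb E\|f(X)-f(Y'')\|^2 .$$

The proof is in Appendix A.

**Remark 1** *Let $f$ be the indicator vector of a hash value. The first inequality says that under any hash function fixed in advance, the far pair $(X,Y')$ collides at least as often as the near pair $(X,Y)$. Since $\ell_1$ distances are squared Hilbert distances, the lemma also shows that embeddings into $\ell_1$ or $\ell_2$ have distortion $\Omega(\log k)$, even on average.*

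## 5 Structure of the Decision Tree

The decisions in our tree are built from channels. Given a reference channel $p\in\mathcal C$ and a weight $2^{-J}\le\beta\le1/2$, consider the objective
$$\Phi_X(\nu)=D(\nu\|p)+\beta\,\Delta(X,\nu).\tag{4}$$
A smaller $\beta$ makes the minimizer less sensitive to $X$.

**Lemma 2** *A deterministic algorithm computes, in time $S^{O(1)}$, a channel $\mathrm{Soft}(X,p,\beta)\in\mathcal C$ with the following properties.*

*(a) $\Phi_X(\mathrm{Soft}(X,p,\beta))\le\Phi_X(\nu)+\beta r$ for every $\nu\in\mathcal C$.*

*(b) If $d(X,Y)\le r$, then $D\big(\mathrm{Soft}(X,p,\beta)\,\|\,\mathrm{Soft}(Y,p,\beta)\big)\le5\beta r$.*

The proof is in Appendix B.

We use the weights $\beta=2^{-j}$ together. Let $\Omega=\{0,\dots,J-1\}\times[S]\times[S]$. For channels $\nu_0,\dots,\nu_{J-1}\in\mathcal C$, let $[\nu_0,\dots,\nu_{J-1}]$ be the distribution on $\Omega$ that gives $(j,s,z)$ probability $2^j\nu_j(z\mid s)/(wS)$. Every outcome has probability at least $\theta=S^{-7}/w$, and
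$$D\big([\nu_0,\dots,\nu_{J-1}]\,\|\,[\nu'_0,\dots,\nu'_{J-1}]\big)=\frac1w\sum_{j=0}^{J-1}2^jD(\nu_j\|\nu_j').\tag{5}$$
Fix a parameter $K\ge8$, and set
$$R=12KJr,\qquad \kappa=5Jr/w.$$

**Definition 5 (Test)** *Let $\mu$ be a probability distribution on a list of data points. For every $X\in\mathcal A^S$, define recursively*
$$G_X^0=U_X,\qquad p_j=\sum_{X'}\mu(X')\,G^j_{X'},\qquad G_X^{j+1}=\mathrm{Soft}(X,p_j,2^{-j-1})\qquad(0\le j<J).$$
*The test of $\mu$ is the list $(p_0,\dots,p_{J-1})$. Write*
$$G_X=[G_X^0,\dots,G_X^{J-1}],\qquad \bar G=[p_0,\dots,p_{J-1}]=\sum_{X'}\mu(X')\,G_{X'}.$$
*A string $X$ is called central for the test if*
$$\sigma(X):=2^JD(G_X^J\|p_{J-1})+\Delta(X,G_X^J)\le R.$$

A test on $n$ points is built in time $nS^{O(1)}$ and has size $S^{O(1)}$. Given the test, $G_X$ and $\sigma(X)$ are computed in time $S^{O(1)}$ for any string $X$.

**Lemma 3** *If $X$ and $X'$ are central for the same test, then $d(X,X')\le12R+6r$.*

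**Lemma 4** *If $X$ is not central and $d(X,Y)\le r$, then there is a distribution $Q$ on $\Omega$, with full support, such that*
$$D(Q\|G_X)+D(Q\|G_Y)\le\kappa\qquad\text{and}\qquad D(Q\|\bar G)\ge K\kappa .$$

Lemmas 3 and 4 are proved in Appendices C and D.

**Remark 2** *The two lemmas cover every data point. A central point can be replaced by any other central point. A non-central point shares with each nearby query a set of outcomes that are much more likely for both of them than for the data as a whole. The distribution $Q$ describes these outcomes, and it is used only in the analysis.*

## 6 Searching for Dependent Pairs

One outcome may carry little information, so we draw outcomes in sequence and reweight the data after each one.

**Definition 6 (Transcript)** *Let $\mathcal D$ be a list of $n$ data points. Start with $L_X(0)=1$ for every string $X$. At time $t=0,\dots,T$, build the test of the distribution $\mu_t(X)=L_X(t)/n$ on $\mathcal D$, and denote its distributions by $G_{X,t}$ and $\bar G_t$. If $t<T$, draw $\omega_t\sim\bar G_t$ and define, for every string $X$,*
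$$L_X(t+1)=L_X(t)\,\frac{G_{X,t}(\omega_t)}{\bar G_t(\omega_t)}.$$
*The tests and outcomes form a transcript of length $T$.*

By induction, $\mu_t$ is a probability distribution. Each $L_Y$ is a martingale. Hence
$$\sum_{X\in\mathcal D}L_X(t)=n,\qquad \mathbb E\,L_Y(t)=1\ \text{ for every }Y\in\mathcal A^S.\tag{6}$$

Let $h$ be the depth of the tree, and set
$$B=N^{1/h},\qquad b=\frac{\log(256B/\theta)}{1-4/K},\qquad T=\left\lceil\frac{4b}{K\kappa}\right\rceil,\qquad M=\left\lceil2^{b+1}\ln(10h)\right\rceil.\tag{7}$$

**Algorithm 1** Constructing the Decision Tree. The root is CONSTRUCT($\mathcal X$, 0).

```
procedure CONSTRUCT(D, depth)
    if depth = h then store the points of D and return
    for each of M independent transcripts of length T on D do
        store the transcript
        for t = 0, ..., T do
            if some point of D is central at time t then store one such point
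            D' ← { X in D : L_X(t) ≥ B }
            if D' is nonempty then attach the child CONSTRUCT(D', depth + 1)
```

**Algorithm 2** Matching a Query to the Tree. The search starts at the root.

```
procedure MATCH(v, Y)
    if a point X stored at v has d(X, Y) ≤ 13R then output X and halt
    for each transcript stored at v and each t = 0, ..., T do
        if L_Y(t) ≥ B and the corresponding child u exists then MATCH(u, Y)
```

The next lemma gives the true positive rate of a single transcript.

**Lemma 5** *Let $X\in\mathcal D$ and $d(X,Y)\le r$. With probability at least $2^{-b-1}$, a transcript on $\mathcal D$ has a time $t$ at which either $X$ is central or $\min(L_X(t),L_Y(t))\ge B$.*

The proof is in Appendix E.

## 7 Complexity Analysis of Algorithms 1 and 2

The complexity is determined by the work at each node and by the number of children that a point or query enters.

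**Lemma 6** *For fixed $h$ and $K$, the expected complexity of Algorithm 2 on any query is at most*
$$N^{1/h+8/K}\,(S\log N)^{O(h)},$$
*up to a constant factor. The expected time and space of Algorithm 1 are at most $N$ times this bound. If some $X\in\mathcal X$ has $d(X,Y)\le r$, then Algorithm 2 outputs a point with probability at least $0.9$.*

The proof is in Appendix F.

## 8 Theoretical Guarantees

Take $h=\lceil3/\varepsilon\rceil$ and $K=24/\varepsilon$ in Lemma 6. Then $1/h+8/K\le2\varepsilon/3$, and the powers of $\log N$ are $O_\varepsilon(N^{\varepsilon/3})$. Since $13R=156KJr$, we obtain the main result.

**Theorem 1** *Let $0<\varepsilon\le1$. For every alphabet size $k$, every list of $N$ data points and every $r\ge1/S$, Algorithms 1 and 2 solve the $(r,c)$-search problem with*
$$c=\frac{3744\,J}{\varepsilon}=O\!\left(\frac1\varepsilon\log\log\frac{4k}{\min(r,1)}\right).$$
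*The expected preprocessing time and space are $O_\varepsilon(N^{1+\varepsilon})\,S^{O(1/\varepsilon)}$, and the expected query time is $O_\varepsilon(N^{\varepsilon})\,S^{O(1/\varepsilon)}$. Each query succeeds with probability at least $0.9$, and a point farther than $cr$ is never returned.*

We next turn to all pairs.

**Theorem 2** *Let $\mathcal X$ and $\mathcal Y$ be arbitrary lists of $N$ data points, and let $c$ be as in Theorem 1. Suppose that $P$ pairs of $\mathcal X\times\mathcal Y$ are within distance $cr$. Then, with probability at least $1-1/N$, we can list exactly the pairs within distance $r$, in expected time $\tilde O_\varepsilon\big((N+P)N^\varepsilon\big)S^{O(1/\varepsilon)}$. The value of $P$ need not be known.*

**Remark 3** *Suppose that all letter frequencies are uniform, so that $d=2(\log k-I)$. Suppose also that $S=N^{o(1)}$ and that $O(N)$ pairs have $I\ge\frac12\log k$. Fix $k$ and $\delta\ge1/k$. Taking $r=2\delta\log k$ and $\varepsilon=7488J\delta$ gives $cr=\log k$. So all pairs with $I\ge(1-\delta)\log k$ are listed in time $N^{1+O(\delta\log\log 4k)}$. (If $\varepsilon>1$, brute force meets this bound.)*

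**Theorem 3** *For any $N$ data points, a spanning tree whose total information distance is within a factor $O(\varepsilon^{-1}\log\log 4S)$ of the minimum can be found with probability at least $1-1/N$, in expected time $\tilde O_\varepsilon(N^{1+\varepsilon})S^{O(1/\varepsilon)}$. If all variables have the same entropy, the negative log-likelihood of the fitted tree model is within the same factor of that of the Chow–Liu tree.*

Equal entropies arise, for example, from equal-frequency binning. Theorems 2 and 3 are proved in Appendix G.

Finally, we show that the factor $c$ cannot be close to one. The Orthogonal Vectors problem asks whether two lists of $n$ vectors in $\{0,1\}^{C\log n}$ contain a pair, one from each list, with disjoint supports. The Orthogonal Vectors hypothesis states that no exponent below 2 is achievable for all constants $C$.

**Theorem 4** *Fix $\gamma,\eta\in(0,1/4)$. Suppose that for every $k$ there is an algorithm of complexity $N^{2-\gamma}\,\mathrm{poly}(S)$ that, given lists $\mathcal X,\mathcal Y$ of $N$ data points with uniform letter frequencies, distinguishes between the following cases:*

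- *some pair in $\mathcal X\times\mathcal Y$ has $I(X;Y)\ge(\frac12-\eta)\log k$;*
- *every pair in $\mathcal X\times\mathcal Y$ has $I(X;Y)\le\eta\log k$.*

*Then Orthogonal Vectors can be solved in time $O(n^{2-\gamma/2})$ for every $C$.*

The proof is in Appendix H.

**Remark 4** *The two cases correspond to distances at most $(1+2\eta)\log k$ and at least $(2-2\eta)\log k$. The hypothesis therefore rules out every $c<2$. In contrast, Hamming distance has subquadratic algorithms for every $c>1$. A recent preprint [OpenAI, 2026] announces that the Exponential Time Hypothesis is false, which would remove one reason for believing the Orthogonal Vectors hypothesis. We know of no refutation of the latter, and the reduction holds regardless.*

## 9 Conclusion

We have shown that near neighbor search under mutual information is possible on arbitrary data, with near-linear preprocessing and a doubly logarithmic approximation factor. The results are asymptotic. The constants and the polynomial in $S$ are large, and we make no claim about practical speed. We have not determined whether the factor $\log\log k$ can be replaced by a constant.

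## Appendix A: Proof of Lemma 1

There is a constant $D_0$ such that, for infinitely many $k$, some $D_0$-regular undirected multigraph on $k$ vertices has all nontrivial random-walk eigenvalues in $[-\frac12,\frac12]$ [Hoory et al., 2006]. Identify its vertices with $\mathcal A$. Draw $X$ uniformly. Independently for each $s$:

- let $Y_s$ be a random neighbor of $X_s$;
- let $Y'_s$ equal $X_s$ with probability $1/2$, and be uniform otherwise;
- let $Y''_s$ be uniform.

Each letter of $X$ meets at most $D_0$ letters of $Y$, and conversely. So $d(X,Y)\le r_0:=2\log D_0$.

The distributions generating $(X_s,Y'_s)$ and $(X_s,Y''_s)$ both have information distance at least $\log k$. Item 2 follows from Hoeffding's inequality and the continuity of entropy.

For item 3, expand $f$ in the tensor powers of an orthonormal eigenbasis of the random walk that contains the constant function. Consider a basis function with $m\ge1$ nonconstant factors and coefficient $\hat f$. It contributes $2(1-\lambda)\|\hat f\|^2$ to each expectation, where $\lambda\le2^{-m}$ for $Y$, $\lambda=2^{-m}$ for $Y'$, and $\lambda=0$ for $Y''$. Both inequalities hold term by term. ∎

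## Appendix B: Proof of Lemma 2

By (1),
$$\Delta(X,\nu)=H(X)+2H(Z\mid X)-H(Z)-H(Z\mid s).$$
Also, $D(\nu\|p)$ equals $-H(Z\mid s)$ plus a linear function of $\nu$. So, up to an affine function of $\nu$,
$$\Phi_X(\nu)=-(1+\beta)H(Z\mid s)+2\beta H(Z\mid X)-\beta H(Z).$$

Let $\nu,\nu'\in\mathcal C$, and let $V$ be a function of $s$. The Bregman divergence of $-H(Z\mid V)$ between $\nu$ and $\nu'$ is the average over $V$ of the Kullback–Leibler divergence between the two conditional laws of $Z$. Denote it by $D_s$, $D_X$ and $D_\emptyset$ when $V$ is $s$, $X$ and a constant, respectively. Joint convexity gives
$$0\le D_\emptyset\le D_X\le D_s=D(\nu\|\nu').$$
Therefore
$$\Phi_X(\nu)-\Phi_X(\nu')-\langle\nabla\Phi_X(\nu'),\nu-\nu'\rangle=(1+\beta)D_s-2\beta D_X+\beta D_\emptyset\ \ge\ (1-\beta)D_s\ \ge\ \tfrac12D_s.\tag{8}$$

Let $\nu_X$ be the exact minimizer of $\Phi_X$ on $\mathcal C$. First-order optimality and (8) give
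$$\Phi_Y(\nu)\ge\Phi_Y(\nu_Y)+\tfrac12D(\nu\|\nu_Y)\qquad\text{for all }\nu\in\mathcal C.$$
If $d(X,Y)\le r$, then (2) yields
$$\tfrac12D(\nu_X\|\nu_Y)\le\Phi_Y(\nu_X)-\Phi_Y(\nu_Y)\le\Phi_X(\nu_X)-\Phi_X(\nu_Y)+2\beta r\le2\beta r.\tag{9}$$

It remains to approximate $\nu_X$. The left side of (8) lies between $\frac12D_s$ and $2D_s$. On $\mathcal C$, Pinsker's inequality and the $\chi^2$ upper bound show that $D_s$ is within factors $S^{O(1)}$ of $\|\nu-\nu'\|_2^2$. Thus $\Phi_X$ is smooth and strongly convex on $\mathcal C$, with condition number $S^{O(1)}$.

The set $\mathcal C$ is a product of simplices, so projection onto it takes polynomial time. Projected gradient descent therefore reaches any prescribed inverse polynomial distance from $\nu_X$ in time $S^{O(1)}$. Both $\Phi_X$ and $D(\cdot\|\cdot)$ are $S^{O(1)}$-Lipschitz on $\mathcal C$, and $\beta r\ge2^{-J}/S\ge S^{-O(1)}$. We can thus choose the accuracy so that each of them changes by at most $\beta r$. This gives (a), and together with (9) it gives (b). ∎

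## Appendix C: Proof of Lemma 3

Write $\nu=G_X^J$, $\nu'=G_{X'}^J$ and $p=p_{J-1}$. Let $Z$ and $Z'$ be the outputs of $\nu$ and $\nu'$. Since $X'$ is a function of $s$,
$$H(X'\mid X)=H(X'\mid X,Z)+I(X';Z\mid X)\le H(X'\mid Z)+\Delta(X,\nu).\tag{10}$$

We bound $H(X'\mid Z)$ by predicting $X'$ from $Z$ with the predictor designed for $Z'$. Let $q(x\mid z)=\Pr(X'=x\mid Z'=z)$ and $\xi=\min(r,1)/2$. Define
$$\ell(s,z)=-\log\big((1-\xi)\,q(X'_s\mid z)+\xi/k\big).$$
By (3), $0\le\ell\le\log(k/\xi)\le2^J$. Gibbs' inequality gives $H(X'\mid Z)\le\mathbb E_\nu\ell$. Since $-\log(1-\xi)\le2\xi\le r$, we also have
$$\mathbb E_{\nu'}\ell\le H(X'\mid Z')+r\le\Delta(X',\nu')+r.$$

The Cauchy–Schwarz inequality gives, entry by entry,
$$\nu\le3\nu'+3(\sqrt\nu-\sqrt p)^2+3(\sqrt{\nu'}-\sqrt p)^2 .$$
Multiply by $\ell$, sum over $z$ and average over $s$. Any two distributions $a,a'$ satisfy $\sum_z(\sqrt{a_z}-\sqrt{a'_z})^2\le D(a\|a')$, so
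$$\mathbb E_\nu\ell\le3\,\mathbb E_{\nu'}\ell+3\cdot2^J\big(D(\nu\|p)+D(\nu'\|p)\big).$$
Substituting into (10),
$$H(X'\mid X)\le3\sigma(X)+3\sigma(X')+3r\le6R+3r.$$
The same bound holds for $H(X\mid X')$ by symmetry. ∎

## Appendix D: Proof of Lemma 4

Let $XY$ be the string of pairs $(X_s,Y_s)$. Define
$$\nu_0=U_{XY},\qquad \nu_j=G_X^j\quad(1\le j\le J),\qquad Q=[\nu_0,\dots,\nu_{J-1}].$$

**The first inequality.** Without the uniform noise in the definition of $U$, the divergence of $U_{XY}(\cdot\mid s)$ from $U_X(\cdot\mid s)$ would be
$$\log\frac{|\{z:X_z=X_s\}|}{|\{z:X_z=X_s,\ Y_z=Y_s\}|},$$
whose average over $s$ is $H(Y\mid X)$. By joint convexity, the common noise can only decrease it. The same applies with $X$ and $Y$ exchanged, so
$$D(\nu_0\|G_X^0)+D(\nu_0\|G_Y^0)\le d(X,Y)\le r.$$
For $j\ge1$ we have $D(\nu_j\|G_X^j)=0$, and Lemma 2(b) gives $2^jD(\nu_j\|G_Y^j)\le5r$. By (5),
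$$D(Q\|G_X)+D(Q\|G_Y)\le5Jr/w=\kappa.$$

**The second inequality.** Let $Z$ be the output of $\nu_0$. It depends on $s$ only through $(X_s,Y_s)$, so $I(s;Z\mid X)\le H(Y\mid X)\le r$. Also, $X_Z\ne X_s$ with probability at most $S^{-5}$. Fano's inequality and $k\le S$ give
$$H(X\mid Z)\le S^{-5}(\log e+6\log S)\le1/S\le r.$$
Thus $\Delta(X,\nu_0)\le2r$.

For $1\le j\le J$, apply Lemma 2(a) with $p=p_{j-1}$, $\beta=2^{-j}$ and $\nu=\nu_{j-1}$. After multiplying by $2^j$, we get
$$2^jD(\nu_j\|p_{j-1})+\Delta(X,\nu_j)\le2^jD(\nu_{j-1}\|p_{j-1})+\Delta(X,\nu_{j-1})+r.$$
Sum over $j$, dropping the nonnegative first term on the left for $j<J$. The terms $\Delta(X,\nu_j)$ telescope, and (5) gives
$$\sigma(X)\le(J+2)r+2\sum_{j=0}^{J-1}2^jD(\nu_j\|p_j)=(J+2)r+2w\,D(Q\|\bar G).$$
Since $X$ is not central, $\sigma(X)>12KJr$. Also $J+2\le2KJ$. Hence $D(Q\|\bar G)\ge5KJr/w=K\kappa$. ∎

## Appendix E: Proof of Lemma 5

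At each time $t$ when $X$ is not central, let $Q_t$ be the distribution given by Lemma 4. Up to the first time when $X$ is central, define
$$L_Q(t)=\prod_{i<t}\frac{Q_i(\omega_i)}{\bar G_i(\omega_i)}.$$
Let $\tau$ be the first time $t$ at which $X$ is central, or $L_Q(t)\ge\theta2^b$, or $t=T$. Each factor in the product is at most $1/\theta$, so
$$L_Q(\tau)\le2^b.\tag{11}$$

Let $\mathbb P$ be the law of the transcript. Let $\mathbb Q$ be the law obtained by drawing $\omega_t$ from $Q_t$ for $t<\tau$, and from $\bar G_t$ afterwards. Then $d\mathbb Q/d\mathbb P=L_Q(\tau)$. By (11) and Lemma 4,
$$b\ge\mathbb E_{\mathbb Q}\log L_Q(\tau)=\mathbb E_{\mathbb Q}\sum_{t<\tau}D(Q_t\|\bar G_t)\ge K\kappa\,\mathbb E_{\mathbb Q}\tau.\tag{12}$$
Markov's inequality and (7) give $\mathbb Q(\tau=T)\le1/4$.

Put $V_X=\log\big(L_Q(\tau)/L_X(\tau)\big)$, and define $V_Y$ in the same way. By Lemma 4 and (12),
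$$\mathbb E_{\mathbb Q}(V_X+V_Y)=\mathbb E_{\mathbb Q}\sum_{t<\tau}\big(D(Q_t\|G_{X,t})+D(Q_t\|G_{Y,t})\big)\le\kappa\,\mathbb E_{\mathbb Q}\tau\le b/K.$$
The negative part of $V_X$ is at most $L_X(\tau)/L_Q(\tau)$. The expectation of this ratio under $\mathbb Q$ is $\mathbb E_{\mathbb P}L_X(\tau)$, which equals 1 by optional stopping. The same holds for $V_Y$. So the positive parts satisfy
$$\mathbb E_{\mathbb Q}(V_X^++V_Y^+)\le b/K+2.$$

By Markov's inequality, the event
$$E=\{\tau<T\ \text{ and }\ \max(V_X,V_Y)\le4b/K+8\}$$
has $\mathbb Q(E)\ge1/2$. By (11), $\mathbb P(E)\ge2^{-b-1}$.

On $E$, either $X$ is central at time $\tau$, or $L_Q(\tau)\ge\theta2^b$. In the second case, (7) gives
$$\min\big(L_X(\tau),L_Y(\tau)\big)\ge\theta\,2^{\,b-4b/K-8}=B.\qquad∎$$

## Appendix F: Proof of Lemma 6

**True positive rate.** By (6), a child contains at most a $1/B$ fraction of the points of its parent. Since $B^h=N$, every node at depth $h$ contains exactly one point.

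Let $d(X,Y)\le r$. Suppose that the search visits a node of depth less than $h$ that contains $X$. By Lemma 5, one of its $M$ transcripts has the property stated there, except with probability
$$(1-2^{-b-1})^M\le\frac1{10h}.$$
If $X$ is central at the time in question, the node stores a point $X'$ that is central for the same test. Lemma 3 then gives $d(X',Y)\le12R+7r\le13R$, so the search outputs a point. Otherwise, the search enters a child containing $X$, unless it has already output a point.

Each child uses fresh randomness, and a node at depth $h$ containing $X$ stores $X$. So the total failure probability is at most $h\cdot\frac1{10h}=0.1$.

**Complexity.** Let $F=M(T+1)/B$, which is at least 1. By (6) and Markov's inequality, a fixed data point or query enters at most $F$ children of a node in expectation. It therefore reaches at most $F^i$ nodes of depth $i$ in expectation.

At an internal node, the work for one point or one query is $M(T+1)S^{O(1)}=BF\,S^{O(1)}$. Nodes are nonempty, so this also accounts for the space used by the transcripts. The total expected work per point or query is at most $hBF^hS^{O(1)}$.

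Since $K\ge8$, we have $1/(1-4/K)\le1+8/K$. Hence $M=O_h(B^{1+8/K})\,S^{O(1)}$. Since $\kappa\ge S^{-O(1)}$, we have $T\le S^{O(1)}\log N$. Therefore
$$BF^h=O_h\big(N^{1/h+8/K}\big)\,(S\log N)^{O(h)}.\qquad∎$$

## Appendix G: Proofs of Theorems 2 and 3

In both proofs, a *search structure* consists of $O(\log NS)$ independent trees from Theorem 1. A query to it fails with probability at most $(NS)^{-10}$, which permits a union bound over all queries made.

### G.1 Proof of Theorem 2

Split $\mathcal X$ recursively into halves, and build an independent search structure for each part. For each $Y\in\mathcal Y$, query the whole list. Whenever a query to a part returns a point, query both halves of that part. At a single point $X$, report the pair if $d(X,Y)\le r$.

Unless a query fails, every pair within distance $r$ is reported. A part returns a point only if it contains a point within distance $cr$ of $Y$. Each data point lies in $O(\log N)$ parts, so there are $O(N+P\log N)$ queries. Whether a part is queried is independent of the randomness of its own structure, so the expected costs add up to the stated bound. ∎

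### G.2 Proof of Theorem 3

First connect the points at distance zero by a forest. Then process the radii $r=1/S,2/S,4/S,\dots$, ending with the first one that is at least $2\log k$. Let $c=O(\varepsilon^{-1}\log\log4S)$ bound the factors in Theorem 1 for all these radii.

At each radius, declare all current components live, and repeat the following Borůvka-type round while any component is live.

1. Number the live components in binary.
2. For each bit position and each value of that bit, build a fresh search structure on the points of the live components having that value. Query it with the points of the other live components.
3. Add each returned pair as an edge, unless it closes a cycle.
4. Retire the components that took part in no merge.

The number of live components at least halves in each round, so there are $O(\log N)$ rounds. A live component within distance $r$ of another live component is always merged. So if two points are within distance $r$, neither of their components is retired while the two are distinct. At the end of the stage, all such pairs are therefore connected by edges of length at most $cr$.

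Let $n(x)$ be the number of components formed by the edges of our tree of length at most $x$. Define $n^*(x)$ in the same way for a minimum spanning tree. We have shown that $n(2cx)\le n^*(x)$ for all $x\ge0$. The weights of the two trees are $\int_0^\infty(n(x)-1)\,dx$ and $\int_0^\infty(n^*(x)-1)\,dx$. Hence our tree weighs at most $2c$ times the minimum.

The maximum likelihood model on a tree $\mathcal T$ has negative log-likelihood per sample
$$\sum_vH(X_v)-\sum_{uv\in\mathcal T}I(X_u;X_v)$$
[Chow and Liu, 1968]. If every entropy equals $H_0$, this is $H_0+\frac12\sum_{uv\in\mathcal T}d(X_u,X_v)$, and the last claim follows. ∎

## Appendix H: Proof of Theorem 4

**The protocol.** We use Theorem 3.1 of Rubinstein [2018]. For each $2\le g\le m$, it gives a computationally efficient protocol for deciding whether two subsets of $[m]$, held by Alice and Bob, are disjoint. Merlin sends Alice $O(m\log g/g)$ bits, Alice and Bob toss $O(\log m)$ shared coins, and Bob sends Alice $O(g\log g)$ bits. If the sets are disjoint, some message of Merlin makes Alice accept for all coins. Otherwise, for every message of Merlin, she accepts with probability at most $1/2$.

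Let $m=C\log n$. Choose the constant $g$ so large that Merlin has at most $n^{\gamma/4}$ messages. Repeat the verification $\lceil\log(1/\eta)\rceil$ times with the same message of Merlin, which lowers the error to $\eta$. There are $\mathrm{polylog}\,n$ outcomes of the coins, and Bob's combined message lies in a set $[u]$ of constant size. By enlarging $u$, we may assume that $u+\log u\le\eta\,2^{u+2}$.

**The gadget.** Work over $\mathbb F_3$, and let $t=u+2$. For $1\le i\le t$, define the Clifford matrices
$$\Gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\begin{pmatrix}1&0\\0&1\end{pmatrix}^{\otimes(t-i)}.$$
They square to the identity and anticommute. So for $v\in\mathbb F_3^t$, the matrix $\Gamma(v)=\sum_iv_i\Gamma_i$ satisfies
$$\Gamma(v)^2=(v\cdot v)\,\mathrm{Id}.$$
It is invertible if $v\cdot v\ne0$. If $v\cdot v=0$, its image lies in its kernel, so its rank is at most $2^{t-1}$.

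For $A\subseteq[u]$, let $x_A\in\mathbb F_3^t$ be the indicator vector of $A$, followed by two bits chosen so that the number of ones is 1 modulo 3. For $j\in[u]$, let $e_j$ be the $j$-th unit vector. Then
$$(x_A-e_j)\cdot(x_A-e_j)=2-2\cdot\mathbf 1[j\in A].$$
Thus $\Gamma(x_A-e_j)$ has at most half of the full rank if $j\in A$, and is invertible otherwise.

**The data points.** Let $\mathcal A=\mathbb F_3^{2^t}$, so that $\log k=2^t\log3$. The samples are all triples $(\rho,z_0,z_1)$, where $\rho$ is an outcome of the coins and $z_0,z_1\in\mathcal A$. Hence $S=\mathrm{polylog}\,n$.

For each vector of the first list and each message of Merlin, let $A_\rho\subseteq[u]$ be the set of Bob's messages that Alice accepts on coins $\rho$. Put into $\mathcal X$ the string
$$X_{(\rho,z_0,z_1)}=z_0+\Gamma(x_{A_\rho})\,z_1.$$
For each vector of the second list, let $j_\rho$ be Bob's message on coins $\rho$. Put into $\mathcal Y$ the string
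$$Y_{(\rho,z_0,z_1)}=z_0+\Gamma(e_{j_\rho})\,z_1.$$
Because of $z_0$, all letter frequencies are uniform. Moreover, $X-Y=\Gamma(x_{A_\rho}-e_{j_\rho})\,z_1$.

Suppose that two of the vectors have disjoint supports. For the correct message of Merlin, $j_\rho\in A_\rho$ for all $\rho$. Therefore
$$H(Y\mid X)\le H(A_\rho,j_\rho)+H(X-Y\mid A_\rho,j_\rho)\le u+\log u+\tfrac12\log k\le(\tfrac12+\eta)\log k,$$
and $I(X;Y)\ge(\frac12-\eta)\log k$.

Suppose instead that no two vectors have disjoint supports. For any pair $(X,Y)$, we then have $j_\rho\notin A_\rho$ for at least a $1-\eta$ fraction of the coins. Given such a $\rho$, the map $(z_0,z_1)\mapsto(X,Y)$ is a bijection of $\mathcal A^2$. Therefore
$$H(Y\mid X)\ge H(Y\mid X,\rho)\ge(1-\eta)\log k,$$
and $I(X;Y)\le\eta\log k$.

After padding with duplicates, both lists have size $N\le n^{1+\gamma/4}$. The assumed algorithm then decides the instance in time
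$$n^{(1+\gamma/4)(2-\gamma)}\,\mathrm{polylog}\,n=O(n^{2-\gamma/2}).\qquad∎$$
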